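# Gain–loss risk limits in continuous-time trading: when is the dual characterization exact?

Claude

*Autonomous unpublished manuscript*

**Abstract** On a finite event tree, Pınar (2011) characterized by martingale measures the positions that can be traded so as to meet finitely many gain–loss floors, and left continuous trading open. We study when this characterization holds on a general probability space, with no closure and no slack in the floors. Prices are martingales under a reference measure, and the trial measures, arbitrary in number, have bounded densities. The loss aversion parameter is at least the best gain–loss ratio of each trial measure, and exceeds that of some mixture whose density is bounded away from zero. For prices with independent increments and absolutely continuous characteristics, the characterization holds for all such data if and only if the characteristics satisfy two explicit inequalities. For random absolutely continuous characteristics, the inequalities are sufficient and their pointwise form is necessary. Thus the characterization holds in the normal inverse Gaussian model, whereas any diffusion component makes it fail for some trial measure and floor. Under the same assumptions it holds whenever there are finitely many trading dates.

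**Keywords** Acceptability · Gain–loss ratio · Martingale measure · Lévy process · Stochastic integral · Pricing

## 1 Introduction

A trader subject to a risk limit needs to know whether some strategy will bring her position within the limit. In Carr et al. (2001) the limit consists of floors for the expected terminal wealth under several trial measures. In Bernardo and Ledoit (2000) expected gains are compared with a multiple $\lambda$ of expected losses. Pınar (2011) combined the two by placing floors on $\mathbb E[Z^+-\lambda Z^-]$ under finitely many trial measures. His main theorem identifies the set $\mathcal G(\lambda)$ of positions that can be traded to acceptability with a set $\mathcal X(\lambda)$ defined through martingale measures. The proof uses linear programming on a finite tree, and the paper closes by proposing an extension to continuous trading.

For $\lambda=1$ the constraints are linear, and continuous trading was treated by Larsen et al. (2005). They showed in particular that the acceptable initial capitals form a closed half-line. Pal (2006) allowed infinitely many linear constraints and identified the infimum of the acceptable capitals under regularity assumptions. For $\lambda>1$ the closest work is that of Biagini and Pınar (2013). For one measure in a semimartingale market, they obtained a dual formula for the best gain–loss ratio and showed that this ratio need not be attained. These results do not decide whether a floor can be met exactly when $\lambda$ exceeds the best ratio.

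In discrete time, Cheridito et al. (2017) give dual formulas for prices defined by general acceptance sets, and Arduca and Munari (2023) treat general acceptance sets in one period. Existence of optimal strategies over several periods is studied by Rásonyi and Stettner (2005) and Pennanen and Perkkiö (2018). The attainment theorem of the latter paper requires a dilation property of the conjugate loss function, which the gain–loss criterion lacks.

We show that in continuous time the identity $\mathcal G(\lambda)=\mathcal X(\lambda)$ depends on the fine structure of the price paths. We consider the *regular* families of trial measures of Definition 1, which may be infinite. For martingales with independent increments and absolutely continuous characteristics, Theorem 1 gives a necessary and sufficient condition for the identity to hold for all such families. Roughly, fluctuations must come with comparable jumps in both directions, and these jumps must not create a dominant drift. For random absolutely continuous characteristics we prove sufficiency and a pointwise converse. No compactness of the family or continuity of the floors is needed, and only finite mixtures enter the dual description.

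The functional analysis we use is of a familiar kind. Subspaces of $L^1$ whose unit ball is closed in measure were studied by Bukhvalov and Lozanovskii (1978) and Godefroy (1984), and this closedness yields optimizers. Our converse uses the inequality of Simons (1972), in the spirit of the James-type argument of Jouini et al. (2006). The main work is to decide when a space of stochastic integrals has this closedness property. Yor (1978) proved closedness in norm, while Delbaen and Schachermayer (1999) showed that weaker limits can acquire an extra finite variation term. We reduce the question to whether limits of gains keep mean zero, and answer it through the characteristics.

Sect. 2 describes the market and Sect. 3 states the main result, which is proved in Sects. 4 and 5. Sect. 6 treats stress measures and examines the regularity assumption. Sect. 7 concerns pricing, and Sect. 8 applies the criterion to Lévy models. The auxiliary theorems we quote are stated in the Appendix as A1–A6.

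## 2 Preliminaries

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfy the usual conditions, and write $\mathbb E$ and $L^1$ for expectation and integrable variables under $\mathbb P$. Trading starts at time $0$. We do not assume $\mathcal F_0$ trivial, so the intermediate starting dates of Pınar (2011) are included. Discounted prices form an adapted càdlàg process $S$ in $\mathbb R^m$, with each $S_t$ integrable. The market has *finitely many dates* if $S$ and the filtration change only at finitely many deterministic times.

An *elementary gain* is a finite sum of terms $\zeta^\top(S_t-S_s)$, where $s<t$ and $\zeta$ is bounded and $\mathcal F_s$-measurable. The space of gains $\mathcal K$ is the closure in $L^1$ of the elementary gains. A *bounded sequence* always means one bounded in $L^1$. A nonzero measure $\mathbb Y$ with bounded density is a *martingale measure* if $\int G\,d\mathbb Y=0$ for all $G\in\mathcal K$. It need not have mass one.

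When $S$ is a $\mathbb P$-martingale, $\mathcal K$ consists of the terminal values of those stochastic integrals $\pi\cdot S$ that are martingales (Yor 1978; Delbaen and Schachermayer 1999). Our proofs use only that these terminal values lie in $\mathcal K$. This follows by localization in $\mathcal H^1$, truncation of $\pi$ and a monotone class argument.

A martingale $S$ has *absolutely continuous characteristics* if its continuous part has covariation $\Sigma_t\,dt$ and its jump measure has compensator $\nu_t(dx)\,dt$. We choose predictable versions with $\int(|x|^2\wedge|x|)\,\nu_t(dx)<\infty$ everywhere. Deterministic characteristics correspond to increments independent of the past; see Jacod and Shiryaev (2003). For $h\in\mathbb R^m$ put

$$
U_t(h)=h^\top\Sigma_th+\int\big((h^\top x)^2\wedge1\big)\,\nu_t(dx),\qquad
g_t(h)=\int(h^\top x-1)^+\,\nu_t(dx). \tag{1}
$$

Both functions are finite and continuous in $h$, and $U_t$ is even. For a trader with unit wealth and holdings $h$, $U_t(h)$ measures how fast wealth fluctuates, and $g_t(-h)$ is the rate at which jumps create expected debt. Similar truncated moments govern the small-time behaviour of Lévy processes (Doney and Maller 2002).

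Finally, we are given a nonempty family of probability measures $\mathbb P^i$, $i\in I$, called *trial measures*, and floors $f^i\in\mathbb R$. Each $\mathbb P^i$ has a bounded density with respect to $\mathbb P$, with a bound that may depend on $i$. A *mixture* is a measure $\mathbb Q^\alpha=\sum_i\alpha^i\mathbb P^i$, where $\alpha$ is a probability vector with finite support.

## 3 The main result

For $\lambda\ge1$ let $u(x)=x^+-\lambda x^-$ and $\Phi^i(Z)=\mathbb E^{\mathbb P^i}[u(Z)]$. The function $u$ is concave, superadditive and $\lambda$-Lipschitz. Let $\mathcal G(\lambda)$ be the set of $X\in L^1$ for which some $G\in\mathcal K$ satisfies

$$
\Phi^i(X+G)\ge f^i\qquad\text{for all }i\in I.
$$

Let $\mathcal X(\lambda)$ be the set of $X\in L^1$ such that $\int X\,d\mathbb Y\ge\sum_i\alpha^if^i$ whenever

**C1** $\ \mathbb Q^\alpha\le\mathbb Y\le\lambda\mathbb Q^\alpha$,

**C2** $\ \mathbb Y$ is a martingale measure.

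For $\mathcal F_0$-measurable $X$, division by $\mathbb Y(\Omega)$ gives the definition in Pınar (2011). Allowing every $X\in L^1$ accommodates claims as well.

For finite $I$, write $\Phi=(\Phi^i)_{i\in I}$ and let

$$
\mathcal A(X)=\{\Phi(X+G):G\in\mathcal K\}-\mathbb R^I_+
$$

be the set of floors that can be met from $X$. A standard minimax argument isolates the difficulty; compare Biagini and Pınar (2013) for one measure.

**Proposition 1** *If $I$ is finite, then $X\in\mathcal X(\lambda)$ if and only if $f\in\overline{\mathcal A(X)}$.*

*Proof* The set $\mathcal C$ of pairs $(\alpha,\mathbb Y)$ satisfying C1 is convex, and it is compact when densities carry the weak* topology. Since $u(x)=\min_{1\le z\le\lambda}zx$,

$$
\min_i\big[\Phi^i(X+G)-f^i\big]=\min_{\mathcal C}\Big[\int(X+G)\,d\mathbb Y-\sum_i\alpha^if^i\Big].
$$

Take the supremum over $G\in\mathcal K$ and exchange it with the minimum on the right, by A1. The inner supremum is $+\infty$ unless C2 holds, and then equals $\int X\,d\mathbb Y-\sum_i\alpha^if^i$. Hence the resulting right side is nonnegative exactly when $X\in\mathcal X(\lambda)$. The left side is nonnegative exactly when $f\in\overline{\mathcal A(X)}$. □

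Applied to finite subfamilies, this gives $\mathcal G(\lambda)\subseteq\mathcal X(\lambda)$ for every $I$. If $I$ and $\Omega$ are finite, $\mathcal A(X)$ is a projection of a polyhedron and hence closed. This recovers Pınar's theorem. If $I$ is finite and $\lambda=1$, then $\mathcal A(X)$ is an affine subspace minus an orthant, which is again closed.

From now on $\lambda>1$ and **$S$ is a $\mathbb P$-martingale**. For a probability measure $\mathbb Q$ with bounded density let

$$
\ell(\mathbb Q)=\inf\{\ell\ge1:\ \mathbb Q\le\mathbb Y\le\ell\,\mathbb Q\text{ for some martingale measure }\mathbb Y\}.
$$

This is the dual expression for the best gain–loss ratio under $\mathbb Q$ (Bernardo and Ledoit 2000; Biagini and Pınar 2013).

**Definition 1** A mixture $\mathbb Q^\alpha$ is *strict* if $\ell(\mathbb Q^\alpha)<\lambda$ and its density is bounded away from zero. The family of trial measures is *regular* if it has a strict mixture and $\ell(\mathbb P^i)\le\lambda$ for all $i$. The market is *exact* if $\mathcal G(\lambda)=\mathcal X(\lambda)$ for every $\lambda>1$, every regular family and all floors.

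This covers any finite family, even of mutually singular measures, whose members all have best ratio below $\lambda$. It suffices to take for $\mathbb P$ the normalized sum of the corresponding measures $\mathbb Y$.

Our criterion consists of two inequalities, required for all $h\in\mathbb R^m$ and $\mathbb P\otimes dt$-almost all $(\omega,t)$.

**J1** There are a constant $C\ge0$ and a nonrandom integrable function $a\ge0$ such that
$$U_t(h)\le C\,g_t(h)+a(t).$$

**J2** For every $\varepsilon>0$ there are a constant $C_\varepsilon\ge0$ and a nonrandom integrable function $a_\varepsilon\ge0$ such that
$$g_t(h)\le(1+\varepsilon)\,g_t(-h)+C_\varepsilon U_t(h)+a_\varepsilon(t).$$

We say that J1–J2 hold *pointwise* if they hold with finite $C,a,C_\varepsilon,a_\varepsilon$ that may depend arbitrarily on $(\omega,t)$. Dominated convergence gives $g_t(\theta h)=o(\theta^2)$ as $\theta\to\infty$. Therefore even the pointwise form of J1 forces $\Sigma_t=0$ almost everywhere.

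**Theorem 1** *Let $S$ be a $\mathbb P$-martingale. In (a)–(c) assume that it has absolutely continuous characteristics.*

*(a) If the characteristics are deterministic, the market is exact if and only if J1–J2 hold.*

*(b) For random characteristics, J1–J2 imply that the market is exact.*

*(c) If the market is exact, J1–J2 hold pointwise. In particular, $S$ has no diffusion component.*

*(d) Every market with finitely many dates is exact.*

*If the market is not exact, then for every $\lambda>1$ there are a regular family consisting of one measure and a floor such that $1\in\mathcal X(\lambda)\setminus\mathcal G(\lambda)$.*

## 4 Exactness and conservation of the mean

We begin with two observations. First, suppose $\ell=\ell(\mathbb Q)\le\lambda$. Integrating $G\in\mathcal K$ against the measures in the definition of $\ell(\mathbb Q)$ gives $\mathbb E^{\mathbb Q}G^+\le\ell\,\mathbb E^{\mathbb Q}G^-$. Hence

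$$
\mathbb E^{\mathbb Q}[u(G)]\le-\frac{\lambda-\ell}{1+\ell}\,\mathbb E^{\mathbb Q}|G|. \tag{2}
$$

Since $u(X+G)\le u(G)+\lambda|X|$, lower bounds on $\Phi^i(X+G)$ for the indices of a strict mixture confine $G$ to a bounded set.

Second, if $G_n\to G$ in probability and all these variables are integrable, then

$$
\Phi^i(X+G_n)-\Phi^i(G_n-G)\to\Phi^i(X+G). \tag{3}
$$

Indeed, $u(X+G_n)-u(G_n-G)$ is dominated by $\lambda|X+G|$.

Say that the market *conserves the mean* if every limit in probability of a bounded sequence in $\mathcal K$ has expectation zero. Such limits are integrable by Fatou's lemma. By approximation, the sequence can always be taken elementary.

**Lemma 1** *If the market conserves the mean, every limit in probability of a bounded sequence in $\mathcal K$ belongs to $\mathcal K$.*

*Proof* Let $M^n=\pi^n\cdot S$ be elementary, with $\mathbb E|M^n_T|\le\beta$ and $M^n_T\to G$ in probability.

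*Step 1: uniform convergence.* Let $N^n$ be elementary gain processes whose terminal values form a bounded sequence tending to zero in probability. We claim that $\sup_t|N^n_t|\to0$ in probability.

Otherwise there are $\delta>0$ and a subsequence along which $N^n_T\to0$ a.s. and $\mathbb P(A_n)\ge\delta$, where $\tau_n=\inf\{t:|N^n_t|>\delta\}$ and $A_n=\{\tau_n\le T\}$. Since $|N^n_{\tau_n}|\ge\delta$ on $A_n$, the variables

$$
\widetilde G_n=1_{A_n}\,\frac{N^n_T-N^n_{\tau_n}}{N^n_{\tau_n}}
$$

form a bounded sequence in $\mathcal K$, and $\widetilde G_n+1_{A_n}\to0$ a.s. By A2, convex combinations of the tails of $(1_{A_n})$ converge a.s. to some $\zeta$ with $\mathbb E\zeta\ge\delta$. The same combinations of the $\widetilde G_n$ converge to $-\zeta$. This contradicts conservation of the mean and proves the claim.

Applying the claim to differences $M^{n_k}-M^{n'_k}$ shows that $M^n$ converges, uniformly in probability, to an adapted càdlàg process $M$. We have $M_0=0$, $M_T=G$ and $\mathbb E|M_t|\le\beta$.

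*Step 2: the martingale property.* For $A\in\mathcal F_t$, the gains $1_A(M^n_T-M^n_t)$ form a bounded sequence converging in probability to $1_A(M_T-M_t)$. The limit has mean zero, so $M$ is a martingale.

*Step 3: quadratic variations.* Put $N=M^n-M$ and $\tau=\inf\{t:|N_t|>\delta\}\wedge T$. Then $\mathbb E\sup_{t\le\tau}|N_t|\le\delta+2\beta$. Two applications of Davis's inequality give

$$
\mathbb E\Big|\int_0^\tau N_-\,dN\Big|\le c\,\delta(\delta+2\beta)
$$

with a universal constant $c$. On $\{\sup_t|N_t|\le\delta\}$ we have $[N]_T\le\delta^2+2|\int_0^\tau N_-\,dN|$. Letting $n\to\infty$ and then $\delta\to0$ shows that $[M^n-M]_T\to0$ in probability. Pass to a subsequence with $\sum_n[M^n-M]_T^{1/2}<\infty$ a.s.

*Step 4: the integrand.* Let $V=\sum_j[S^j-S^j_0]$. Choose an optional matrix process $\sigma$ such that $[\pi\cdot S]=\int|\sigma\pi|^2\,dV$. Almost surely, $\sigma\pi^n$ converges both $dV$-a.e. and in $L^2(dV)$.

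Equip $\Omega\times[0,T]\times\{1,\dots,m\}$ with the finite measure given by $\mathbb P(d\omega)(1+V_T)^{-1}dV_t$ and counting measure. Apply the one-period case of A3 on this space, with the predictable $\sigma$-field as initial information and the $j$th row of $\sigma$ as the increment at $(\omega,t,j)$. It shows that the limit is $\sigma\pi$ for a predictable $\pi$.

Now $\int|\sigma\pi|^2\,dV=[M]$, whose square root is locally integrable. Thus $\pi\cdot S$ is a well-defined local martingale, and

$$
[M-\pi\cdot S]_T^{1/2}\le[M-M^n]_T^{1/2}+[(\pi^n-\pi)\cdot S]_T^{1/2}\to0 .
$$

Hence $\pi\cdot S=M$. By Step 2 it is a martingale, so $G\in\mathcal K$. □

**Proposition 2** *A market that conserves the mean is exact. If it does not conserve the mean, then for every $\lambda>1$ there are a regular family consisting of one measure and a floor with $1\in\mathcal X(\lambda)\setminus\mathcal G(\lambda)$.*

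*Proof* Suppose that the mean is conserved, the family is regular and $X\in\mathcal X(\lambda)$. For $n\ge1$ and finite $J\subseteq I$ containing the indices of a fixed strict mixture, put

$$
\mathcal C_{J,n}=\{G\in\mathcal K:\ \Phi^i(X+G)\ge f^i-1/n\text{ for all }i\in J\}.
$$

These convex sets are nonempty by Proposition 1, so they have the finite intersection property. By (2) they lie in a common bounded set, and $\Phi^i\le0$ on $\mathcal K$ for every $i$. Lemma 1 and (3) then show that they are closed in probability. By A4 they have a common point. Thus $X\in\mathcal G(\lambda)$.

Now suppose that a bounded sequence $G_k\in\mathcal K$ converges in probability to $G$ with $\mathbb EG\ne0$. Changing signs, assume $\mathbb EG<0$. Fix $\lambda>1$. For a random weight $w$ with values in $[1/\lambda,1]$ define

$$
\Pi_w(W)=\mathbb E\big[(1-w)W^++(\lambda w-1)W^-\big].
$$

For $W\in1+\mathcal K$ we have

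$$
\mathbb E[w\,u(W)]=1-\Pi_w(W). \tag{4}
$$

We construct $w$ for which $\Pi_w$ has no minimizer on $1+\mathcal K$.

Fix a constant $w_0\in(1/\lambda,1)$ and put $v=1-w_0$. Then

$$
\Pi_{w_0}(W)=v\,\mathbb EW+(\lambda-1)w_0\,\mathbb EW^-,
$$

so $\Pi_{w_0}\ge v$ on $1+\mathcal K$. Since $\mathbb E(1+\delta G)^-=o(\delta)$, we can choose $\delta>0$ so that $W_\infty=1+\delta G$ satisfies $\Pi_{w_0}(W_\infty)=v-3\gamma$ with $\gamma>0$. Put $W_k=1+\delta G_k$.

By A5, along a subsequence there are disjoint events $B_k$ with $(W_k-W_\infty)1_{B_k^c}\to0$ in $L^1$. After discarding finitely many terms, $\lambda\,\mathbb E[|W_\infty|;\bigcup_kB_k]\le\gamma$. Choose $\theta>0$ such that

$$
\theta\sup_k\mathbb E|W_k|\le\gamma,\qquad (1+\theta)/\lambda\le w_0\le1-\theta .
$$

For $n\ge1$ define $w_n$ as follows. On each $B_k$ with $k\ge n$, it equals $1-\theta$ where $W_k\ge0$ and $(1+\theta)/\lambda$ where $W_k<0$. Elsewhere it equals $w_0$.

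If $w$ is a finite convex combination of the $w_n$, then for large $k$ the integrand of $\Pi_w(W_k)$ equals $\theta|W_k|$ on $B_k$. Therefore

$$
\inf_{1+\mathcal K}\Pi_w\le\limsup_k\Pi_w(W_k)\le\gamma+\Pi_w(W_\infty)\le v-\gamma. \tag{5}
$$

On the other hand, $\Pi_{w_n}(W)\to\Pi_{w_0}(W)\ge v$ for each fixed $W\in1+\mathcal K$.

Every finite or countable convex combination $w$ of the $w_n$ satisfies $\theta\,\mathbb E|W|\le\Pi_w(W)\le\lambda\,\mathbb E|W|$ and $\Pi_w(1)<1$. Minimization may thus be restricted to $\mathcal B=\{W\in1+\mathcal K:\mathbb E|W|\le1/\theta\}$. If the minimum were attained for every such $w$, then A6, applied to the functions $-\Pi_{w_n}$ on $\mathcal B$, would give $-v\ge-(v-\gamma)$ in view of (5). This is false.

Hence some $w$ with values in $[(1+\theta)/\lambda,1-\theta]$ admits no minimizer. Let $d\mathbb P^1=w\,d\mathbb P/\mathbb Ew$. Comparison with a multiple of $\mathbb P$ gives $\ell(\mathbb P^1)\le\lambda(1-\theta)/(1+\theta)<\lambda$, so this measure is regular. Take $f^1=\sup_{G'\in\mathcal K}\Phi^1(1+G')$. By (4) this supremum is finite and not attained. Thus $1\notin\mathcal G(\lambda)$, while $1\in\mathcal X(\lambda)$ by Proposition 1. □

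## 5 Proof of the main result

In the next two lemmas $S$ has absolutely continuous characteristics. We write $\mu=\mathbb P\otimes dt$ and $\chi_r(y)=(-r)\vee(y\wedge r)$.

The first lemma compares the mean of a gain with a truncated mean. We average the truncation level over many scales, which makes the error in Itô's formula small compared with the $L^1$ norm of the gain.

**Lemma 2** *Under J1–J2 the market conserves the mean.*

*Proof* Recall that $\Sigma=0$. We suppress $(\omega,t)$ where possible. Let $\phi(y)=y^2$ for $|y|\le1$ and $\phi(y)=2|y|-1$ otherwise. Put

$$
\Psi(h)=\int\phi(h^\top x)\,\nu(dx)=U(h)+2g(h)+2g(-h),
$$

$$
\Gamma(h,r)=\int(|h^\top x|-r)^+\,\nu(dx)=r\big(g(h/r)+g(-h/r)\big).
$$

Direct integration gives

$$
\Gamma(h,r)\le r\,\Psi(h/r)=\int_r^\infty U(h/v)\,dv. \tag{6}
$$

Both $\Gamma(h,r)$ and $r\Psi(h/r)$ are nonincreasing in $r$. By J1 and J2 with $\varepsilon=1$, there are a constant $C'$ and a nonrandom integrable $a'$ such that

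$$
\Psi(h)\le C'g(-h)+a'. \tag{7}
$$

Let $(\pi^n\cdot S)_T$ be a bounded sequence of elementary gains converging in probability to $G$. Choose constants $x_n\to0$ such that $M^n=x_n+\pi^n\cdot S$ satisfies $M^n_-\ne0$ $\mu$-a.e. Only countably many values of $x_n$ are excluded. Let $\beta=\sup_n\mathbb E|M^n_T|$ and

$$
\Theta_n=|M^n_-|\,\Psi(\pi^n/M^n_-).
$$

For a function $F$ with bounded Lipschitz derivative, set

$$
\mathcal LF(z,h)=\int\big[F(z+h^\top x)-F(z)-F'(z)\,h^\top x\big]\,\nu(dx).
$$

By Itô's formula, $F(M^n)-\int\mathcal LF(M^n_-,\pi^n)\,dt$ is a local martingale. The formula extends to such $F$ by mollification, because $M^n$ has no continuous martingale part.

*Step 1: an a priori bound.* Take $F(z)=\sqrt{\delta+z^2}$. Convexity and localization give $\int\mathcal LF(M^n_-,\pi^n)\,d\mu\le\mathbb EF(M^n_T)$. The integrand defining $\mathcal LF$ is nonnegative, and for $z\ne0$ it tends to $2|z|(-h^\top x/z-1)^+$ as $\delta\to0$. Fatou's lemma yields

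$$
2\int|M^n_-|\,g(-\pi^n/M^n_-)\,d\mu\le\beta .
$$

Together with (7), this gives

$$
\int\Theta_n\,d\mu\le\beta':=\beta\Big(C'/2+\int_0^Ta'\,dt\Big). \tag{8}
$$

By A5 we pass to a subsequence for which there are sets $E_n$ with $\mu(E_n)\to0$ such that $(\Theta_n1_{E_n^c})$ is uniformly integrable.

*Step 2: averaged truncations.* For $b>0$ and $N>1$, put $\eta=1/\log N$ and

$$
s(z)=\eta\int_b^{bN}\chi_r(z)\,\frac{dr}r .
$$

This function is bounded and has a bounded Lipschitz derivative. It satisfies $|s(z)|\le|z|$, and $s(z)=z$ for $|z|\le b$.

Let $e_r(z,y)=\chi_r(z+y)-\chi_r(z)-1_{\{r>|z|\}}y$. We claim that, for $z\ne0$,

$$
\int_0^\infty\Big|e_r(z,y)+1_{\{r\ge2|z|\}}\big(y-\chi_r(y)\big)\Big|\,\frac{dr}r\le9\,|z|\,\phi(y/z). \tag{9}
$$

By scaling and oddness we may take $z=1$. There are three ranges.

- For $r<1$ we have $|e_r|\le\min\{2r,(r-1-y)^+\}$. This range contributes at most $y^2$ if $|y|\le1/2$, and at most $2\le8\phi(y)$ otherwise.
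- For $1<r<2$ we have $|e_r|\le(|y|-(r-1))^+$. This range contributes at most $\phi(y)/2$.
- For $r\ge2$ the expression inside the absolute value is $\chi_r(1+y)-\chi_r(y)-1$. It lies in $[-1,0]$ and vanishes for $r\ge|y|+1$. This range contributes at most $(|y|-1)^+/2\le\phi(y)/4$.

This proves (9). Write $\Theta=|z|\Psi(h/z)$ and

$$
D(h,r)=\int\big(h^\top x-\chi_r(h^\top x)\big)\,\nu(dx)=r\big(g(h/r)-g(-h/r)\big).
$$

Since $s(z+y)-s(z)-s'(z)y=\eta\int_b^{bN}e_r(z,y)\,dr/r$, inequality (9) gives

$$
|\mathcal Ls(z,h)|\le9\eta\,\Theta+\eta\int_b^{bN}1_{\{r\ge2|z|\}}|D(h,r)|\,\frac{dr}r .
$$

We have $|D|\le\Gamma$. Combining this with J2 at $\pm h/r$ yields

$$
|D(h,r)|\le\varepsilon\,\Gamma(h,r)+C_\varepsilon\,rU(h/r)+\min\{\Gamma(h,r),\,ra_\varepsilon\}.
$$

By (6), $\Gamma(h,r)\le\Theta$ for $r\ge|z|$, and $\int_{|z|}^\infty U(h/r)\,dr=\Theta$. Given $\varepsilon$, fix $N$ so large that $(9+C_\varepsilon)\eta\le\varepsilon$. Then, for every $b$,

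$$
|\mathcal Ls(z,h)|\le2\varepsilon\,\Theta+\min\{\Theta,\ \Gamma(h,b),\ bNa_\varepsilon\}. \tag{10}
$$

Since $s$ is bounded, (8) and (10) allow us to remove the localization in Itô's formula. We obtain

$$
|\mathbb Es(M^n_T)-s(x_n)|\le2\varepsilon\beta'+R_n(b),\qquad
R_n(b)=\int\min\{\Theta_n,\Gamma(\pi^n,b),bNa_\varepsilon\}\,d\mu. \tag{11}
$$

*Step 3: the remainder.* We show that $\lim_{b\to\infty}\limsup_nR_n(b)=0$. For fixed $b$, the integral over $E_n$ is at most $bN\int_{E_n}a_\varepsilon\,d\mu$, which tends to zero. By uniform integrability on $E_n^c$, it remains to show that $\Gamma(\pi^n,b)\to0$ in $\mu$-measure as $b\to\infty$, uniformly in $n$.

Fix $k>0$. Outside a set of measure at most $(T\beta+\beta')/k$ we have $|M^n_-|\le k$ and $\Theta_n<k$. There $\Psi(\pi^n/k)<1$ by (6), and so

$$
\Gamma(\pi^n,b)\le\gamma_k(b):=\sup\{\Gamma(h,b):\Psi(h/k)<1\}.
$$

The supremum may be taken over rational $h$, so it is measurable.

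For fixed $(\omega,t)$, both $\Psi$ and $\Gamma(\cdot,b)$ are invariant under translation by the subspace $\{\Psi=0\}$. On its orthogonal complement, the convex function $\Psi$ has compact sublevel sets. The continuous functions $\Gamma(\cdot,b)$ decrease to zero, so Dini's theorem gives $\gamma_k(b)\to0$. Letting first $b$ and then $k$ tend to infinity proves the required convergence.

*Step 4: conclusion.* Let $n\to\infty$ in (11), using that $s$ is bounded and continuous. Then let $b\to\infty$, using $|s(G)|\le|G|$. This gives $|\mathbb EG|\le2\varepsilon\beta'$. Since $\varepsilon$ is arbitrary, $\mathbb EG=0$. □

For the converse, let $F_n(t,h)$ denote either of the two sequences

$$
\text{(I)}\quad U_t(h)-n\,g_t(-h),\qquad\qquad
\text{(II)}\quad g_t(h)-(1+\varepsilon)g_t(-h)-n\,U_t(h),
$$

where $\varepsilon>0$ is fixed in (II). Put $F_n^*(t)=\sup_hF_n(t,h)\in[0,\infty]$. This process is predictable, since rational $h$ suffice.

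**Lemma 3** *Let $\Lambda$ be a predictable set and $A=\{\int_0^T1_\Lambda\,dt>0\}$. Suppose that, for one of the two sequences, $\int_0^T1_\Lambda F_n^*\,dt=\infty$ a.s. on $A$ for every $n$. Then $-1_A$ is the limit in probability of a bounded sequence in $\mathcal K$.*

*Proof* Fix $n$. On $\Lambda$, let $\pi_t$ be the first maximizer of $F_n(t,\cdot)$ in a finite list of rational vectors containing $0$. Off $\Lambda$ put $\pi_t=0$. Then $\pi$ is bounded and predictable, and $F_n(t,\pi_t)\ge0$. By monotone convergence, a sufficiently long list ensures that

$$
\int_0^TF_n(t,\pi_t)\,dt\ge n\quad\text{on }A,\text{ outside an event of probability at most }1/n. \tag{12}
$$

The integral $\pi\cdot S$ vanishes up to the stopping time at which $\int_0^t1_\Lambda\,ds$ starts to increase. In particular it vanishes identically off $A$.

*Case (I).* Let $V_t=\int_0^tU_s(\pi_s)\,ds$, and reset $\pi$ to zero after $V$ reaches $\sqrt n$. Then $\int_0^Tg_t(-\pi_t)\,dt\le1$. By (12), $V_T=\sqrt n$ on $A$ outside an event of probability at most $1/n$.

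Let $W$ be the stochastic exponential of $\pi\cdot S$; it may change sign. For $p\in\{1/2,1\}$, the product formula for stochastic exponentials shows that $|W_t|^p\exp(-\int_0^t\kappa_p\,ds)$ is a nonnegative local martingale, where

$$
\kappa_p=\tfrac12p(p-1)\,\pi^\top\Sigma\pi+\int\big(|1+\pi^\top x|^p-1-p\,\pi^\top x\big)\,\nu(dx).
$$

We have $\kappa_1=2g(-\pi)$. Moreover,

$$
|1+y|^{1/2}-1-\tfrac y2\le-\tfrac1{12}(y^2\wedge1)+\tfrac32(-y-1)^+ .
$$

For $y\ge-1$ this holds because the left side is $-\frac12(\sqrt{1+y}-1)^2$. For $y<-1$ it follows from $\sqrt z\le z+\frac14$ with $z=-1-y$. Thus $\kappa_{1/2}\le-U(\pi)/12+\frac32g(-\pi)$.

The supermartingale property now gives, for every stopping time $\tau\le T$,

$$
\mathbb E|W_\tau|\le e^2,\qquad \mathbb E\big[|W_T|^{1/2}e^{V_T/12}\big]\le e^{3/2}.
$$

As $n\to\infty$, the second bound shows that $W_T\to0$ in probability on $A$. Off $A$ we have $W_T=1$. Choose $\tau$ such that $W^\tau$ is a martingale and $\mathbb P(\tau<T)\le1/n$. The gains $W_\tau-1\in\mathcal K$ form the required sequence.

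*Case (II).* Here $g(\pi)-g(-\pi)=F_n(\cdot,\pi)+\varepsilon g(-\pi)+nU(\pi)$, a sum of nonnegative terms. Let $V_t=\int_0^t(g_s(\pi_s)-g_s(-\pi_s))\,ds$, and reset $\pi$ to zero after $V$ reaches $1$. Then

$$
\int_0^TU(\pi)\,dt\le\frac1n,\qquad\int_0^T\big(g(\pi)+g(-\pi)\big)\,dt\le1+\frac2\varepsilon .
$$

By (12), $V_T\to1_A$ in probability.

Put $L=\pi\cdot S$ and $J_t=\sum_{s\le t}(\Delta L_s-\chi_1(\Delta L_s))$. The process $J$ has compensator $V$ and expected total variation at most $1+2/\varepsilon$. The expected number of its jumps is at most $1/n$. Write $L=M+J-V$. Then $M$ is a local martingale with $\langle M\rangle_T=\int_0^TU(\pi)\,dt\le1/n$. Hence $L$ is a martingale, the gains $L_T\in\mathcal K$ form a bounded sequence, and $L_T\to-1_A$ in probability. □

*Proof of Theorem 1* By Proposition 2, exactness is equivalent to conservation of the mean, and the last assertion of the theorem holds. Lemma 2 proves (b) and the sufficiency in (a).

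Suppose that the characteristics are deterministic and J1 fails. Then no $F_n^*$ of type (I) is integrable, since otherwise $C=n$ and $a=F_n^*$ would satisfy J1. If J2 fails for some $\varepsilon$, the same is true of type (II). Lemma 3 with $\Lambda=\Omega\times[0,T]$ shows that the mean is not conserved. This completes (a).

Suppose that J1–J2 do not hold pointwise. Then $\Lambda=\bigcap_n\{F_n^*=\infty\}$ has positive $\mu$-measure, either for type (I) or for type (II) with some rational $\varepsilon$. Lemma 3 applies with $\mathbb P(A)>0$, which proves (c).

With finitely many dates, A3 shows that any limit in probability of elementary gains is the terminal value of a martingale transform. If the sequence is bounded, this limit is integrable, so it has mean zero by the second part of A3. This proves (d). □

## 6 Stress measures and the critical level

A stress measure in the sense of Carr et al. (2001) may have $\ell(\mathbb P^i)>\lambda$, which regularity excludes. For finitely many measures, the question then reduces to the single position $X=0$.

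**Corollary 1** *Suppose that the market is exact, $I$ is finite and some mixture is strict. Then*

$$
\overline{\mathcal A(X)}=\mathcal A(X)+\overline{\mathcal A(0)}\qquad\text{for all }X\in L^1 .
$$

*Consequently, $\mathcal G(\lambda)=\mathcal X(\lambda)$ for all floors if and only if the cone $\mathcal A(0)\subseteq\mathbb R^I$ is closed.*

*Proof* Superadditivity gives $\mathcal A(X)+\mathcal A(0)=\mathcal A(X)$, and hence the inclusion $\supseteq$.

Conversely, let $\Phi^i(X+G_n)\ge f^i-1/n$ for all $i$. The sequence $(G_n)$ is bounded by (2). By A2 and concavity we may assume that it converges a.s. Its limit $G$ lies in $\mathcal K$ by Proposition 2 and Lemma 1. Now (3) gives $f-\Phi(X+G)\in\overline{\mathcal A(0)}$. The last assertion follows from Proposition 1. □

The next two examples show that neither requirement in the definition of regularity can simply be removed. The first adapts the countable branching in Example 2.10 of Biagini and Pınar (2013).

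*Example 1* Suppose that $\mathcal K$ contains nonzero gains $G_1,G_2,\dots$ with disjoint supports. This occurs whenever prices can move after some date $t$ on infinitely many disjoint events of $\mathcal F_t$. Normalize so that $\mathbb EG_k^+=\mathbb EG_k^-=1$. Let

$$
w=\lambda+2-\tfrac1{k+1}\ \text{ on }\{G_k>0\},\qquad w=1+\tfrac1{k+1}\ \text{ on }\{G_k<0\},
$$

and $w=2$ elsewhere. Take $\mathbb P^1=\mathbb P$, which is strict, with $f^1=1-\lambda$. Take $d\mathbb P^2=w\,d\mathbb P/\mathbb Ew$ with $f^2=2/\mathbb Ew$.

For $X=0$, the first constraint reads $\mathbb EG^-\le1$. Since $1<w<\lambda+2$, it forces $\mathbb E[w\,u(G)]<2$. But $\mathbb E[w\,u(G_k)]\to2$. Hence $0\in\mathcal X(\lambda)\setminus\mathcal G(\lambda)$, even when the market is exact.

*Example 2* Consider one period, trivial $\mathcal F_0$, and a price increment $\zeta$ uniform on $[-1,1]$. Let $w=1$ on $\{\zeta>0\}$ and $w=1/\lambda$ elsewhere. The trial measure with density proportional to $w$ has $\ell=\lambda$. The quantity $\Pi_w(1+\pi\zeta)$ is positive for every $\pi\in\mathbb R$, and equals $(1-1/\lambda)/(4\pi)$ for $\pi\ge1$. By (4), the floor $1/\mathbb Ew$ gives $1\in\mathcal X(\lambda)\setminus\mathcal G(\lambda)$.

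Now consider the Bernardo–Ledoit setting of one trial measure $\mathbb Q$, with density bounded and bounded away from zero. If $\lambda<\ell(\mathbb Q)$, no pair satisfies C1–C2. Proposition 1 then shows that the half-line $\mathcal A(X)$ is dense in $\mathbb R$, so both sets equal $L^1$. In an exact market the identity therefore holds for every $\lambda$, except possibly $\lambda=\ell(\mathbb Q)$.

## 7 Contingent claims and pricing

For the writer of a claim $Z\in L^1$, define

$$
\xi(Z)=\sup\Big\{\frac{\sum_i\alpha^if^i+\int Z\,d\mathbb Y}{\mathbb Y(\Omega)}:\ (\alpha,\mathbb Y)\text{ satisfies C1–C2}\Big\}.
$$

**Corollary 2** *In an exact market with a regular family, a capital $x\in\mathbb R$ satisfies $x-Z\in\mathcal G(\lambda)$ if and only if $x\ge\xi(Z)$. In a market that is not exact, for every $\lambda>1$ there are a regular trial measure and a floor for which the acceptable capitals for $Z=0$ form the open half-line $(1,\infty)$.*

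*Proof* The inequality $x\ge\xi(Z)$ says that $x-Z\in\mathcal X(\lambda)$, which gives the first assertion. For the second, take the measure and floor of Proposition 2 and use $u(y+c)\ge u(y)+c$ for $c\ge0$. □

Thus the closed half-line property of Larsen et al. (2005) extends to all regular gain–loss limits precisely in exact markets.

## 8 Lévy models

For a Lévy martingale, the functions in (1) do not depend on $(\omega,t)$, and $a,a_\varepsilon$ may be taken constant. By continuity, only large $|h|$ matter.

**Corollary 3** *Let $S$ be a real Lévy martingale with Gaussian variance $\Sigma$ and Lévy measure $\nu$. If $\Sigma>0$, the market is not exact. Suppose $\Sigma=0$.*

*(i) If $\int|x|\,\nu(dx)<\infty$, the market is exact if and only if $\int x\,\nu(dx)=0$.*

*(ii) Suppose that near zero $\nu$ has a density $k$ with $|x|^{1+\rho}k(x)\to c_\pm\in[0,\infty)$ as $x\to0\pm$, where $c_++c_->0$. For $\rho=1$ the market is exact if and only if $c_+=c_-$. For $1<\rho<2$ it is exact if and only if $c_+c_->0$.*

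*Proof* We apply Theorem 1(a) and let $h\to+\infty$. The case $\nu=0$ is trivial.

In (i), $U(h)=o(h)$ and $g(\pm h)/h\to\int x^\pm\,\nu(dx)$. If the two limits differ, J2 fails. If they agree, they are positive and J1–J2 hold.

For $\rho=1$ we have $U(h)=O(h)$ and $g(\pm h)=(c_\pm+o(1))\,h\log h$, and the same argument applies.

For $1<\rho<2$,

$$
h^{-\rho}U(h)\to\frac{2(c_++c_-)}{\rho(2-\rho)},\qquad h^{-\rho}g(\pm h)\to\frac{c_\pm}{\rho(\rho-1)} .
$$

Thus J2 always holds, and J1 holds exactly when both constants are positive. □

An exponential Lévy martingale satisfies $dS=S_-\,dL$ for a Lévy martingale $L$. Its functions (1) are those of $L$ evaluated at $hS_{t-}$. By Theorem 1(b) and (c), the classification carries over. The map $x\mapsto e^x-1$, from jumps of the log-price to jumps of $L$, preserves $\rho$ and $c_\pm$.

Under a martingale reference measure, the normal inverse Gaussian model and the CGMY models with $1\le Y<2$ are therefore exact. The Black–Scholes, Merton and Kou models are not. The variance gamma model is exact if and only if the change in the log-price is the sum of its jumps, with no added drift.

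## 9 Conclusions and future research

For regular families of trial measures, we have determined when Pınar's characterization extends to martingales with independent increments and absolutely continuous characteristics. When J1–J2 hold, it extends to arbitrarily many trial measures. When they fail, it breaks down already for one measure and a constant position.

For random characteristics, Proposition 2 gives a necessary and sufficient condition, but our explicit conditions leave a gap between the uniform and the pointwise forms of J1–J2. Closing this gap remains open. So does an explicit description of the stress measures for which the cone $\mathcal A(0)$ is closed.

## Appendix

The following published results are used above.

**A1** (Sion 1958) Let a real function on the product of two convex subsets of topological vector spaces be affine and continuous in each variable. If the set over which one minimizes is compact, the minimum and the supremum may be interchanged.

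**A2** (Komlós 1967) Every bounded sequence $(Z_n)$ in $L^1$ admits $\widetilde Z_n\in\operatorname{co}\{Z_n,Z_{n+1},\dots\}$ converging a.s.

**A3** (Stricker 1990; Delbaen and Schachermayer 2006, Ch. 6) For an adapted $\mathbb R^m$-valued process $S_0,\dots,S_T$, the space of sums $\sum_t\pi_t^\top(S_{t+1}-S_t)$ with finite $\mathcal F_t$-measurable $\pi_t$ is closed in probability. If $S$ is a martingale, every integrable sum of this form has mean zero (Jacod and Shiryaev 1998).

**A4** (Bukhvalov and Lozanovskii 1978) A family of convex, norm-bounded subsets of $L^1$ that are closed in probability has nonempty intersection if every finite subfamily does.

**A5** (Kadec and Pełczyński 1962; see also Delbaen and Schachermayer 1999) An $L^1$-bounded sequence on a finite measure space has a subsequence $(Z_n)$ for which there are disjoint measurable sets $B_n$ such that $(Z_n1_{B_n^c})$ is uniformly integrable.

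**A6** (Simons 1972) Let $(F_n)$ be a uniformly bounded sequence of real functions on a nonempty set $\mathcal B$. Suppose that $\sum_nc_nF_n$ attains its supremum on $\mathcal B$ whenever $c_n\ge0$ and $\sum_nc_n=1$. Then

$$
\sup_{\mathcal B}\,\limsup_nF_n\ \ge\ \inf\Big\{\sup_{\mathcal B}F:\ F\in\operatorname{co}\{F_n:n\ge1\}\Big\}.
$$
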